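# The Smallest MMSE in a KL Ball for the AGN Channel: All Logarithmic Orders in High Dimension and a Packing Law in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smallest minimum mean square error (MMSE) of the additive Gaussian noise channel is studied over all inputs within Kullback–Leibler (KL) divergence $\varepsilon$ of a $K$-dimensional Gaussian reference. Fauß, Zoubir, Dytso and Poor stated that a Gaussian input attains this minimum. That is true only in part of the parameter range. Here the minimum is determined beyond that range, in two regimes and without assuming that the covariance matrices commute. In high dimension it is found up to an error $O(K^{1/2-c})$, which fixes a term of order $\sqrt{K\log K}$ and every logarithmic correction to it. In fixed dimension and for large $\varepsilon$ it is found up to a factor $1+o(1)$, uniformly up to infinite signal-to-noise ratio, in terms of a weighted sphere packing problem.

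## 1. Introduction and Problem Formulation

How accurately can a signal be estimated if its distribution is only known to be nearly Gaussian? Let $Y=X+N$ in $\mathbb R^K$, where $X\sim P$ and $N\sim\mathcal N(0,\Sigma_N)$ are independent, and let $\operatorname{mmse}(P)=E|X-E[X|Y]|^2$. For $P_0=\mathcal N(\mu_0,\Sigma_0)$ and $\varepsilon>0$, the quantity of interest is

$$m^\dagger=\inf\{\operatorname{mmse}(P): D(P\|P_0)\le\varepsilon\}.$$

Both covariance matrices are positive definite, and $\mu_0=0$ without loss of generality.

In [1], this infimum and the corresponding supremum are both stated to be attained by Gaussians. The supremum is treated by a saddle point argument. That argument does not transfer to the infimum, which is a joint minimization over input and estimator: a pair that is optimal in each variable separately need not be a global minimizer. Extensions of [1] appear in [2, 3]. Constraining the joint law of $(X,Y)$ instead [4] gives a valid lower bound on $m^\dagger$, but a loose one.

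The closest ideas come from coding. Bustin and Shamai [5] showed that superposition codes maximize the rate under an MMSE constraint at infinite blocklength, and finite-length bounds are given in [6]. The leading term of Theorem 1 below follows from the same maximum entropy mechanism, and no novelty is claimed for it. Channel dispersion is developed in [7], and a $\sqrt{K\log K}$ term occurs for average power constraints in [8]. The contributions of this paper are the expansion of $m^\dagger$ with a power-saving error and the packing law of Theorem 2.

Section 2 states the results and Section 3 discusses them. The proofs are in Section 4, and Section 5 gives two examples.

On notation: logarithms are natural, $|x|_S^2=x^{\mathsf T}Sx$, and $\|\cdot\|_p$ is the $L^p$ norm. The standard normal density and tail are $\varphi$ and $Q$, and $h$ and $H$ are differential and discrete entropy.

## 2. Result

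Put $A=\Sigma_N^{-1/2}\Sigma_0\Sigma_N^{-1/2}$. For positive definite $M$ and $T$, define

$$d(M,T)=\tfrac12\left[\operatorname{tr}A^{-1}(T-I)-K+\log\det A-\log\det M-\log\det T\right],$$

and consider the convex program

$$m=\min\{\operatorname{tr}\Sigma_NM:\ d(M,T)\le\varepsilon,\ M+T^{-1}\preceq I\}.\tag{1}$$

Let $(M,T)$ be its unique minimizer, and set

$$J=T^{-1},\qquad B=I-M-J,\qquad V=\operatorname{tr}B-\tfrac12\operatorname{tr}B^2 .$$

As shown in Section 4.2, there are unique multipliers $\gamma>0$ and $\Lambda\succeq0$ with

$$M^{-1}=\gamma\Sigma_N+\Lambda,\qquad A^{-1}=J+J\Lambda J,\qquad \Lambda B=0.\tag{2}$$

**Theorem 1 (high dimension).**

(a) Always $m^\dagger\ge m$. If $B=0$, equality holds and is attained by $\mathcal N(0,\Sigma_N^{1/2}(T-I)\Sigma_N^{1/2})$.

(b) For every $b\ge1$ there are $c,C>0$ with the following property. If the eigenvalues of $\Sigma_0$ and $\Sigma_N$ lie in $[1/b,b]$, $\varepsilon\le bK$ and $\operatorname{tr}B\ge K/b$, then

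$$\left|\,m^\dagger-m-\min_{z\ge0}\Big\{\frac{2\sqrt V}{\gamma}\,z+Q(z)\operatorname{tr}\Sigma_NB\Big\}\right|\le CK^{1/2-c}.\tag{3}$$

For the second result, call a set *$r$-separated* if distinct points $u,u'$ in it satisfy $|u-u'|_{\Sigma_N^{-1}}\ge r$. Define

$$\Theta(r)=\sup_{\mathcal U}\sum_{u\in\mathcal U}\exp\left(-\tfrac12|u|^2_{\Sigma_0^{-1}}\right),$$

where $\mathcal U$ ranges over the finite $r$-separated subsets of $\mathbb R^K$.

**Theorem 2 (fixed dimension).** Fix $K$ and $b$. As $\varepsilon\to\infty$,

$$m^\dagger=(1+o(1))\,K(\det\Sigma_0)^{1/K}\,e^{-1-2\varepsilon/K}\;\Theta\big(4\sqrt{\varepsilon/K}\big)^{-2/K},\tag{4}$$

uniformly over $I/b\preceq\Sigma_N\preceq bI$ and $\Sigma_0\succeq I/b$.

## 3. Discussion

1) The minimum in (3) can be evaluated. With $\omega=\gamma\operatorname{tr}\Sigma_NB$ and $K$ large, the minimizer satisfies $z_*^2=\log(\omega^2/8\pi V)=\log K+O(1)$. The minimum is

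$$\frac{2\sqrt V}{\gamma}\left(z_*+\frac{Q(z_*)}{\varphi(z_*)}\right)\sim\frac{2\sqrt V}{\gamma}\left(z_*+\frac1{z_*}-\frac1{z_*^3}+\frac3{z_*^5}-\cdots\right).$$

Every term of this asymptotic series dominates the error in (3).

2) Let $\Sigma_0=\sigma_0^2I$, $\Sigma_N=\sigma_N^2I$ and $s=\sigma_0^2/\sigma_N^2$, and put

$$\kappa=e^{-2\varepsilon/K-1/s},\qquad\beta=1-\kappa-1/s.$$

By uniqueness, $M$ and $T$ are multiples of $I$. If $B\ne0$, then (2) forces $\Lambda=0$, $T=sI$ and $M=\kappa I$. Hence $B=0$ when $\beta\le0$, and the Gaussian bound of [1] is then correct. For fixed $s$ and $\varepsilon/K$ with $\beta>0$,

$$\frac{m^\dagger}{\sigma_N^2}=K\kappa+\min_{z\ge0}\left\{\kappa\sqrt{2K\beta(2-\beta)}\,z+K\beta Q(z)\right\}+O(K^{1/2-c}).\tag{5}$$

The value in [1] belongs to a feasible but non-optimal point of (1). It exceeds (5) by a multiple of $K$, so it is not a lower bound for large $K$.

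3) For $K=1$, moving points towards the origin until all gaps equal $r$ cannot decrease the sum defining $\Theta$. By Poisson summation, the best such progression contains $0$. Therefore

$$m^\dagger=(1+o(1))\,\sigma_0^2e^{-1-2\varepsilon}\Big(\sum_{k\in\mathbb Z}e^{-8\varepsilon k^2/s}\Big)^{-2}.\tag{6}$$

For white signal and noise with $s/\varepsilon\to\infty$, a Riemann sum in (4) gives

$$m^\dagger=(1+o(1))\,\frac{2}{\pi e}\Big(\frac{\mathfrak v_K}{\mathfrak d_K}\Big)^{2/K}\sigma_N^2\,\varepsilon\,e^{-2\varepsilon/K}.$$

Here $\mathfrak v_K$ is the volume of the unit ball and $\mathfrak d_K$ is the optimal sphere packing density. For $K=1,8,24$ the constant equals $8/\pi e$, $4/\pi e$ and $2/\pi e$, the last two by [12].

4) The constants $c$ and $C$ are not optimized. The transition $0<\operatorname{tr}B=o(K)$ and the exact value for fixed $K$ and moderate $\varepsilon$ with $B\neq0$ are left open. The upper bound of [1] is unaffected.

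## 4. Proof

The lower bound in (3) rests on two properties of the output log-density of a nearly optimal input. It is close to a quadratic function of the noise, and it can stop decreasing along a radial flow only at a known cost in MSE. The matching input is a superposition code.

In Sections 4.1–4.4, all vectors are multiplied by $\Sigma_N^{-1/2}$. Thus $N\sim\mathcal N(0,I)$, $P_0=\mathcal N(0,A)$, and the loss is $|\cdot|^2_{\Sigma_N}$. Constants $c,C$ and all $o(1)$ terms depend only on $b$. In part (b), $K$ may be assumed large, since bounded $K$ is absorbed in $C$.

### 4.1 Gaussian quadratic forms

**Lemma 1.** Let $\zeta=a^{\mathsf T}N+\frac12(N^{\mathsf T}SN-\operatorname{tr}S)$ with $S$ symmetric. Its variance is $\sigma^2=|a|^2+\frac12\operatorname{tr}S^2$, and

$$\|\zeta\|_4\le3\sigma,\qquad \Pr(\zeta\ge t)\le\exp\Big(-\frac{t^2}{2\sigma^2+2\|S\|t}\Big)\quad(t>0).$$

If $\|S\|\le1$, $\sigma$ is large and $0\le z\le\sigma^{1/3}$, then

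$$\Pr(\zeta\ge\sigma z)=Q(z)\big(1+O((1+z^3)/\sigma)\big).$$

*Proof.* For $j\ge2$, the $j$th cumulant of $\zeta$ is $j!\,[a^{\mathsf T}S^{j-2}a/2+\operatorname{tr}S^j/2j]$. Its modulus is at most $j!\,\sigma^2\|S\|^{j-2}/2$. The first two claims follow from $\|S\|^2\le2\sigma^2$ and Chernoff's bound.

For the last claim, use [9, Theorem 2.1]. It states that a standardized variable whose cumulants of order $j\ge3$ are bounded by $(j-2)!/\Delta^{j-2}$ has tail $Q(z)e^{O(z^3/\Delta)}(1+O((1+z)/\Delta))$ for $0\le z\le c\Delta$, with universal constants. Here $\Delta=\sigma/3$ is admissible. ∎

**Lemma 2.** Let $q=(q_1,\dots,q_6)$ be centered quadratic forms in a standard Gaussian vector of dimension $2K$, with matrices of norm at most $C$. For large $K$, $\Pr(|q|\le K^{0.46})\ge1/K$.

*Proof.* For $y\in\mathbb R^6$, diagonalization gives $y^{\mathsf T}q=\sum_j\lambda_j(Z_j^2-1)$ with $|\lambda_j|\le C|y|$. Since $|Ee^{i\lambda(Z^2-1)}-e^{-\lambda^2}|\le C|\lambda|^3$,

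$$\operatorname{Re}Ee^{iy^{\mathsf T}q}\ge e^{-CK|y|^2}-CK|y|^3 .$$

Averaging over $y\sim\mathcal N(0,K^{-0.9}I)$ yields $E\exp(-|q|^2/2K^{0.9})\ge cK^{-0.3}-CK^{-0.35}$. The event $|q|>K^{0.46}$ contributes at most $\exp(-K^{0.02}/2)$ to this expectation. ∎

### 4.2 The convex program and a gap formula

Write

$$2d=\big[\operatorname{tr}A^{-1}T-K-\log\det A^{-1}T\big]-\log\det M-\operatorname{tr}A^{-1}.\tag{7}$$

The bracket and $-\log\det M$ are nonnegative on the feasible set, which is therefore compact. The point $T=A+I$, $M=(1-\eta)(I-T^{-1})$ is strictly feasible for small $\eta>0$, so the Karush–Kuhn–Tucker conditions apply. The multiplier of $d\le\varepsilon$ is positive because $\Sigma_N\succ0$. Writing it as $2/\gamma$ gives (2) and $d(M,T)=\varepsilon$. The Lagrangian is strictly convex, so $(M,T)$ is unique, and (2) then determines $\Lambda$ and $\gamma$.

Under the assumptions of part (b),

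$$c\le\gamma\le C,\qquad cI\preceq M,J\preceq I.\tag{8}$$

To see this, take a unit vector $u$ in the range of $B$. Then $1\le u^{\mathsf T}M^{-1}u=\gamma u^{\mathsf T}\Sigma_Nu$, so $\gamma\ge1/b$. Inserting $M\preceq(b/\gamma)I$ into (7) gives $\gamma\le C$.

Next, let $u$ be a unit eigenvector of $\Lambda$ with eigenvalue $\lambda>0$. By (2), $Bu=0$, $\lambda u^{\mathsf T}Mu\le1$ and $\lambda(u^{\mathsf T}Ju)^2\le b^2$. Hence $1\le1/\lambda+b/\sqrt\lambda$, so $\|\Lambda\|\le C$. Now (2) bounds $M$ and $J$ from below.

Let $P$ have finite divergence from $P_0$, and let $p$ be its density. Put $f(y)=E[X|Y=y]$ and $e=X-f(Y)$. Let $F$ be the log-density of $P_Y$ with respect to $\mathcal N(0,T)$. Tweedie's formula gives

$$\nabla F(Y)=f(Y)-Y+JY=JY-N-e.\tag{9}$$

Define the nonnegative quantities

$$\delta_1=EF(Y),\qquad\delta_2=E\,D\big(P_{X|Y}\,\|\,\mathcal N(f(Y),M)\big),\qquad\delta_3=\tfrac12E|\nabla F(Y)|_\Lambda^2 .$$

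**Lemma 3.** The following identity holds:

$$\Delta(P):=D(P\|P_0)-\varepsilon+\tfrac\gamma2(\operatorname{mmse}(P)-m)=\delta_1+\delta_2+\delta_3.$$

*Proof.* Let $\hat M=Eee^{\mathsf T}$ and $\hat T=EYY^{\mathsf T}$. Since $h(X,Y)=h(X)+h(N)$,

$$2\big(\delta_1+\delta_2-D(P\|P_0)\big)=\log\frac{\det T\det M}{\det A}-K+\operatorname{tr}J\hat T+\operatorname{tr}M^{-1}\hat M-\operatorname{tr}A^{-1}(\hat T-I).$$

By (9), $2\delta_3=\operatorname{tr}\Lambda(I-\hat M-2J+J\hat TJ)$. In the sum of these two expressions, (2) shows that $\hat T$ cancels and that $\hat M$ enters as $\gamma\operatorname{tr}\Sigma_N\hat M$. At $(\hat M,\hat T)=(M,T)$ the sum equals $-2d(M,T)+\operatorname{tr}\Lambda B=-2\varepsilon$. ∎

Lemma 3 gives $m^\dagger\ge m$. If $B=0$, the input $\mathcal N(0,T-I)$ has error covariance $M$ and divergence $d(M,T)=\varepsilon$. This proves part (a).

For part (b), put $\Omega=M^{-1}$. By (2), $\omega=\gamma\operatorname{tr}\Sigma_NB=\operatorname{tr}\Omega B$. Define

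$$\Delta_*=\min_{z\ge0}\{\sqrt Vz+\omega Q(z)/2\}.$$

Both $V$ and $\omega$ lie in $[cK,CK]$, so $\Delta_*=(1+o(1))\sqrt{V\log K}$. The claim is that $m^\dagger=m+2\Delta_*/\gamma+O(K^{1/2-c})$.

### 4.3 Proof of the lower bound in (3)

By Lemma 3, it suffices to prove $\Delta(P)\ge\Delta_*-K^{1/2-c}$ for every $P$ of finite divergence. Assume $\Delta(P)\le\Delta_*$, since otherwise there is nothing to prove.

Talagrand's inequality [10] will be used in the following form. Any law $\mu$ can be coupled with $\mathcal N(0,S)$ at mean square distance at most $2\|S\|D(\mu\|\mathcal N(0,S))$. Applied to $P_Y$, it gives $E|X|^2\le E|Y|^2\le CK$. Lemma 3 also gives $D(P\|P_0)\le CK$.

**Step 1: reduction to a flat density.** Let $\psi(x)=\log p(x)+\frac12|x|_J^2$, and consider the label $\ell=(\lfloor|X|^2\rfloor,\lfloor\psi(X)\rfloor)$. Both coordinates have mean modulus at most $CK$, so $H(\ell)\le C\log K$.

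The conditional laws $P_\ell$ satisfy

$$D(P\|P_0)=E\,D(P_\ell\|P_0)-H(\ell),\qquad \operatorname{mmse}(P)\ge E\operatorname{mmse}(P_\ell).$$

Hence some $P_\ell$ has $\Delta(P_\ell)\le\Delta(P)+C\log K$. Its second moment is again at most $CK$. After replacing $P$ by this law, we may assume

$$\Delta(P)\le C\sqrt{K\log K},\qquad|X|^2\le CK,\qquad|\psi(X)-E\psi(X)|\le1\quad\text{a.s.}\tag{10}$$

**Step 2: $F$ is nearly quadratic in the noise.** This step uses a one-observation form of the relation between divergence and mismatched estimation [11].

Let $Y'=X+N'$ be a second observation with independent noise. Given $Y$, update both $P_{X|Y}$ and $\mathcal N(f(Y),M)$ by $Y'$. The latter becomes Gaussian with mean $(I+M)^{-1}(f(Y)+MY')$ and covariance at most $I/2$. By the chain rule, the expected divergence between the updated laws is at most $\delta_2$. Their means therefore satisfy

$$E\big|E[X|Y,Y']-(I+M)^{-1}(f(Y)+MY')\big|^2\le\delta_2 .$$

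The same holds with $Y$ and $Y'$ exchanged. Let $Z=f(Y)-MY$ and $Z'=f(Y')-MY'$. The triangle inequality gives $E|Z-Z'|^2\le16\delta_2$, that is, $E|Z-E[Z|X]|^2\le8\delta_2$.

Put $\bar F(x)=EF(x+N)$ and $a(x)=E\nabla F(x+N)$. Define $\zeta_x$ and $\rho_x$ by

$$\zeta_x(n)=-a(x)^{\mathsf T}n+\tfrac12(n^{\mathsf T}Bn-\operatorname{tr}B),\qquad F(x+n)=\bar F(x)-\zeta_x(n)+\rho_x(n).\tag{11}$$

By (9), $\nabla F(Y)=Z-BX-BN$, so $\nabla\rho_X(N)=Z-E[Z|X]$. Since $E\rho_x(N)=0$, the Gaussian Poincaré inequality yields

$$E\rho_X(N)^2\le E|\nabla\rho_X(N)|^2\le8\delta_2.\tag{12}$$

**Step 3: the variance of $\zeta_x$.** Write $\approx$ for equality up to $CK^{0.8}$ in $L^1$. The laws of $Y$ and $e$ are within divergence $\delta_1$ and $\delta_2$ of $\mathcal N(0,T)$ and $\mathcal N(0,M)$, respectively. Talagrand's inequality and (10) give

$$|JY|^2\approx\operatorname{tr}J,\qquad|e|^2\approx\operatorname{tr}M,\qquad|e|_\Omega^2\approx K.$$

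Also $N^{\mathsf T}JY\approx\operatorname{tr}J$ and $|N|^2\approx K$. Since $N+e=E[N|Y]$, (9) implies

$$|\nabla F(Y)|^2=E\big[\,|JY|^2-2N^{\mathsf T}JY+|N|^2-|e|^2\,\big|\,Y\big]\approx\operatorname{tr}B .$$

On the other hand, (12) gives $|\nabla F(Y)|^2\approx|a(X)-BN|^2\approx|a(X)|^2+\operatorname{tr}B^2$. Thus the variance $\sigma_x^2=|a(x)|^2+\frac12\operatorname{tr}B^2$ of $\zeta_x(N)$ satisfies

$$E|\sigma_X^2-V|\le CK^{0.8}.\tag{13}$$

**Step 4: the radial derivative of $F$.** Let $\Pi$ be the log-density of $P_{X|Y}$ with respect to $\mathcal N(f(Y),M)$, evaluated at $X$. Then $E\Pi=\delta_2$ and $Ee^{-\Pi}\le1$. Hence $\Pi_*=\Pi^++E[\Pi^+|Y]$ satisfies $E\Pi_*\le2\delta_2+2$.

Bayes' formula gives

$$\tfrac12|e|^2_\Omega=\Pi+F(Y)-\psi(X)-X^{\mathsf T}JN+\tfrac12|N|^2_{I-J}+\text{const}.$$

Let $O_4$ denote any variable with $L^4$ norm at most $CK^{0.8}$. By (10), the three terms after $F(Y)$ equal their means up to $O_4$. Taking expectations identifies the constant, so

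$$\tfrac12(|e|_\Omega^2-K)=\Pi+F(Y)+O_4 .$$

Next, $|N+e|_\Omega^2=E[\,|N|^2_\Omega-|e|^2_\Omega\mid Y]$, and therefore

$$-2N^{\mathsf T}\Omega e=|e|_\Omega^2+|N|_\Omega^2-|N+e|_\Omega^2=|e|_\Omega^2+E[\,|e|_\Omega^2\mid Y]+O_4 .$$

Insert these two identities into (9), and use $\operatorname{tr}\Omega J-\operatorname{tr}\Omega+K=-\omega$. The result is

$$N^{\mathsf T}\Omega\nabla F(Y)\le-\omega+\Pi_*+2F(Y)+\xi,\qquad\|\xi\|_4\le CK^{0.8}.\tag{14}$$

**Step 5: the cost of the noise tail.** Let $\theta\in(0,0.01]$ be a constant, fixed below. Call $x$ *good* if $|\sigma_x^2-V|\le K^{0.9}$ and, conditionally on $X=x$,

$$E\rho_x^2\le K^{1/2+\theta},\qquad\|\xi\|_4\le K^{0.81},\qquad Ee^{-F}\le K .$$

By (12)–(14), $Ee^{-F(Y)}=1$ and Markov's inequality, $X$ is good with probability at least $1-K^{-\theta/2}$.

It suffices to prove, for good $x$, that

$$\bar F(x)+\tfrac12E[\Pi_*|X=x]\ge\Delta_*-K^{1/2-c}.\tag{15}$$

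Indeed, the left side has mean at most $\delta_1+\delta_2+1$. For the remaining $x$ it is at least $-E[F^-|X=x]$, and $EF^-\le1$.

Fix a good $x$ and drop it from the notation, so that expectations are over $N$ only. The bound $Ee^{-F}\le K$ gives $\bar F\ge-\log K$ and $\|F^-\|_2\le C\log K$. Assume $\bar F\le\Delta_*$, as (15) is otherwise clear. Define $z_0$ by $\omega Q(z_0)=4\Delta_*$, and put $z=\max\{z_0,\bar F/\sigma\}$. Then $z^2=(1+o(1))\log K$, and we claim that

$$E\Pi_*\ge\omega Q(z)-K^{1/2-c}.\tag{16}$$

This implies (15). For $z=\bar F/\sigma$, use $|\sigma-\sqrt V|\le CK^{0.4}$ and the definition of $\Delta_*$. For $z=z_0$, use $\bar F\ge-\log K$.

To prove (16), let $\mathcal D=(\Omega n)^{\mathsf T}\nabla$ and $g(n)=|n|_\Omega^2-\operatorname{tr}\Omega$. Gaussian integration by parts reads $E[gu]=E[\mathcal Du]$. By Lemma 1, $\|\mathcal D\zeta-\omega\|_4\le C\sqrt K$. Hence (11) and (14) give

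$$\mathcal D\rho\le\Pi_*+2F+\xi',\qquad\|\xi'\|_4\le CK^{0.81}.\tag{17}$$

*A tail event.* Put $g_0=\eta\sqrt{K\log K}$ for a small constant $\eta>0$, and let

$$\mathcal E=\{n:\ \zeta\ge\sigma z,\ \ g_0\le g\le\sqrt K\log K,\ \ |n|^2\le2K\},\qquad k=g\,1_{\mathcal E}.$$

For $\lambda=\omega/(2\operatorname{tr}\Omega^2)$, the variable $\zeta-\lambda g$ has variance $\sigma^2-\lambda\omega\le(1-c)\sigma^2$. For small $\eta$, Lemma 1 therefore gives

$$\Pr(\zeta\ge\sigma z,\ g<g_0)\le\Pr(\zeta-\lambda g\ge\sigma z-\lambda g_0)\le K^{-1/2-c}.$$

The bounds $|g|,|\zeta|\le\sqrt K\log K$ and $|N|^2\le2K$ fail with superpolynomially small probability. Consequently,

$$\begin{aligned}E[k(\zeta-\sigma z)]&=E[g(\zeta-\sigma z)^+]+O(K^{1/2-c})\\&=E[1_{\zeta>\sigma z}\,\mathcal D\zeta]+O(K^{1/2-c})\\&=\omega Q(z)+O(K^{1/2-c}),\end{aligned}$$

where the last step uses the sharp tail in Lemma 1.

Since $\Pr(\mathcal E)\le K^{-1/2+o(1)}$, we have $Ek\le K^{o(1)}$ and $\|k\|_2\le K^{1/4+o(1)}$. By (11), $\rho\ge\zeta-\sigma z-F^-$. Hence

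$$E[k\rho]\ge\omega Q(z)-K^{1/2-c}.\tag{18}$$

*A flow.* Let $t_1=g_0/(8\|\Omega\|^2K)$. The density of $e^{-t\Omega}N$ with respect to the law of $N$ is

$$L_t(n)=\exp\big(t\operatorname{tr}\Omega-\tfrac12|e^{t\Omega}n|^2+\tfrac12|n|^2\big),$$

and $\partial_tL_t(n)=-g(e^{t\Omega}n)L_t(n)$. Integrating $\mathcal D\rho$ along the flow and changing variables gives

$$E[k\rho]=E[w\,\mathcal D\rho]+E\big[k(e^{t_1\Omega}N)L_{t_1}(N)\rho(N)\big],\tag{19}$$

where

$$w(n)=\int_0^{t_1}k(e^{t\Omega}n)L_t(n)\,dt.$$

Suppose that $e^{t\Omega}n\in\mathcal E$ for some $t\in[0,t_1]$. On $\{|n|^2\le2K\}$, the function $g$ changes along the flow at rate at most $4\|\Omega\|^2K$. Hence $g(n)\ge g_0/2$. Since $g$ increases along the forward flow, it follows that

$$w(n)\le\int_0^{t_1}-\partial_tL_t(n)\,dt\le1,\qquad L_{t_1}(n)\le e^{-t_1g_0/2}\le K^{-c_1}$$

for a constant $c_1>0$ that does not depend on $\theta$. For all other $n$, $w(n)=0$.

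Choose $\theta\le c_1/2$. By Cauchy–Schwarz, the last term in (19) is at most

$$\|\rho\|_2\big(K^{-c_1}\sqrt K\log K\cdot Ek\big)^{1/2}\le K^{1/2-c_1/4+o(1)}.$$

Finally, $0\le w\le1$ and $Ew=t_1Ek\le K^{-1/2+o(1)}$, while (11) gives $\|F\|_2\le K^{1/2+o(1)}$. By (17) and Hölder's inequality,

$$E[w\,\mathcal D\rho]\le E\Pi_*+2\|F\|_2(Ew)^{1/2}+\|\xi'\|_4(Ew)^{3/4}\le E\Pi_*+K^{0.44}.$$

Combining these bounds with (18) and (19) proves (16). ∎

### 4.4 Proof of the upper bound in (3)

Let $\tau=K^{0.46}$ and $z=z_*$. Take any pair $(M,T)$ with $M,J\succeq cI$ that has the same matrix $B$ as the minimizer. We construct an input $P$ with

$$\begin{aligned}D(P\|P_0)&\le d(M,T)+\sqrt Vz+C\tau,\\ \operatorname{mmse}(P)&\le\operatorname{tr}\Sigma_NM+Q(z)\operatorname{tr}\Sigma_NB+C\tau.\end{aligned}\tag{20}$$

The construction combines superposition [5] with Shannon's threshold decoder [13].

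**The ensemble.** Let $U$ and $W$ be independent centered Gaussians with covariances

$$\Sigma_U=T-(I-M)^{-1}\succeq0,\qquad\Sigma_W=M(I-M)^{-1},$$

and let $X=U+W$. Let $i(u,y)$ be the log-density of $\mathcal N(u,(I-M)^{-1})$ with respect to $\mathcal N(0,T)$ at $y$. Then $Ee^{i(U,y)}=1$ for every $y$, and

$$i(U,Y)=\bar\imath-\zeta,\qquad\zeta=-a^{\mathsf T}N+\tfrac12(N^{\mathsf T}BN-\operatorname{tr}B),\qquad a=JU-BW .$$

Here $\bar\imath$ is a quadratic form in $(U,W)$ plus a constant. Its mean is $i_0=\frac12\log\det(T(I-M))\ge cK$. The vector $a-BN=JY-(I-M)(W+N)$ has covariance $B$, so $E|a|^2=\operatorname{tr}B-\operatorname{tr}B^2$.

Let $\mu$ be the law of $(U,W)$ conditioned on the six quantities

$$\bar\imath,\quad|a|^2,\quad|X|^2_{A^{-1}},\quad|W|^2_{\Sigma_W^{-1}},\quad|(I-M)W|^2_{\Sigma_N},\quad|JX|^2_{\Sigma_N}$$

being within $\tau$ of their means. By Lemma 2, the density of $\mu$ with respect to the unconditioned law is at most $K$. Under $\mu$, we have $|U|^2,|W|^2\le CK$, and the conditional standard deviation of $\zeta$ is $\sqrt V+o(1)$.

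Set $i_1=i_0-\tau-(\sqrt V+1)z$. Draw $L=\lceil e^{i_1}/K^2\rceil$ independent codewords $U_1,\dots,U_L$ from the marginal $\mu_U$. Given the codebook, choose $\ell$ uniformly, draw $W\sim\mu_{W|U=U_\ell}$, and let $X=U_\ell+W$.

An index $j$ *passes* if $i(U_j,Y)>i_1$. Conditionally on $(U_\ell,W)$, Lemma 1 bounds the probability that $\ell$ fails by $Q(z)(1+O(z^3/\sqrt K))$.

**Choice of a codebook.** Averaged over codebooks, three bounds hold.

- The probability that a wrong index passes is at most $LKe^{-i_1}\le2/K$.
- The mean of $D(\mu_{W|U=U_\ell}\|\mathcal N(0,\Sigma_W))$ is at most $\log K$.
- Comparing the posterior of $\ell$ with the distribution proportional to $e^{i(U_j,Y)}$ and using Jensen's inequality,
$$H(\ell|Y)\le E\log\big(1+LKe^{-i(U_\ell,Y)}\big)\le\log2+E\big(i_1-i(U_\ell,Y)\big)^+\le CK^{1/4}.$$

Fix a codebook for which each of the three quantities is at most four times its bound.

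**Divergence.** For this codebook,

$$h(X)\ge\log L-H(\ell|Y)+h(X|\ell)\ge i_0-\sqrt Vz+\tfrac12\log\det(2\pi e\Sigma_W)-C\tau .$$

Moreover, $2i_0+\log\det\Sigma_W=\log\det T+\log\det M$ and $|X|^2_{A^{-1}}\le\operatorname{tr}A^{-1}(T-I)+\tau$. This gives the first line of (20).

**Error.** If exactly one index $j$ passes, estimate $X$ by $U_j+M(Y-U_j)$. Otherwise use $(I-J)Y$. The event that a wrong index passes contributes $O(1)$ to the MSE, because the loss is always at most $C(K+|N|^2)$.

Outside that event, the error is $MN-(I-M)W$ if $\ell$ passes and $(I-J)N-JX$ if it fails. Given $(U_\ell,W)$, the corresponding losses have means $\operatorname{tr}\Sigma_NM+O(\tau)$ and $\operatorname{tr}\Sigma_N(M+B)+O(\tau)$, and standard deviations $O(\sqrt K)$. Cauchy–Schwarz on the failure event gives the second line of (20).

**Meeting the constraint.** Start from the minimizer of (1), and replace $(M,J)$ by $(M+\eta I,J-\eta I)$. This leaves $B$ unchanged. By (2) and (8), $d$ becomes

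$$\varepsilon-\tfrac\gamma2\,\eta\operatorname{tr}\Sigma_N+O(K\eta^2).$$

Choose $\eta=2(\sqrt Vz+C'\tau)/(\gamma\operatorname{tr}\Sigma_N)$ with $C'$ large. Then $K\eta^2=O(\log K)$, and (20) yields $D(P\|P_0)\le\varepsilon$ and $\operatorname{mmse}(P)\le m+2\Delta_*/\gamma+O(\tau)$. Theorem 1 is proved. ∎

### 4.5 Proof of Theorem 2

We return to the original coordinates and write $|\cdot|_*=|\cdot|_{\Sigma_N^{-1}}$. Constants now depend on $K$ and $b$. Let $p_0$ be the density of $P_0$, and put

$$\Psi(r)=p_0(0)\Theta(r)=\sup_{\mathcal U}\sum_{u\in\mathcal U}p_0(u).$$

**Two properties of $\Psi$.** First, for $r\ge1$,

$$cr^{-K}\le\Psi(r)\le C.\tag{21}$$

The lower bound follows by averaging over translates of $\sqrt b\,r\mathbb Z^K$. For the upper bound, $p_0$ is a mixture of translates of the $\mathcal N(0,I/b)$ density, whose sums over separated sets are bounded.

Second, for $\frac14\le t\le1$,

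$$\Psi(r)\le\Psi(\sqrt t\,r)\le5^{2K(1-t)}\Psi(r).\tag{22}$$

Indeed, rescaling $\mathcal U$ shows that $\log\Theta(\sqrt t\,r)$ is a supremum of convex functions of $t$, and hence convex. By a volume bound and greedy coloring, every $r/2$-separated set splits into $5^K$ sets that are $r$-separated. Interpolating between $t=\frac14$ and $t=1$ gives (22).

Now let $r=4\sqrt{\varepsilon/K}$, and define

$$v=(2\pi e)^{-1}\big(e^\varepsilon\Psi(r)\big)^{-2/K},\qquad\lambda=\log(1/v).$$

By (21), $8\lambda=(1+o(1))r^2$. The claim (4) is that $m^\dagger=(1+o(1))Kv$.

**Lower bound.** Let $P$ be feasible, let $f$ be its MMSE estimator, and let $R(x)=E|f(x+N)-x|^2$. The Gibbs variational inequality gives

$$\varepsilon+\frac{\operatorname{mmse}(P)}{2v}\ge-\log\int e^{-R(x)/2v}p_0(x)\,dx.\tag{23}$$

The complement of $\mathcal S=\{R\le v\lambda^2\}$ contributes at most $e^{-\lambda^2/2}=o(e^{-\varepsilon})$ to the integral.

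For $x,x'\in\mathcal S$ and $t=|x-x'|_*$, Le Cam's two-point argument [14] gives

$$2v\lambda^2\ge R(x)+R(x')\ge|x-x'|^2Q(t/2).$$

Thus either $t\le C\sqrt v\,\lambda$ or $t\ge(1-o(1))r$. So $\mathcal S$ splits into clusters of diameter $O(\sqrt v\,\lambda)$ at mutual distance at least $(1-o(1))r$. In each cluster choose a point $x_j$ at which $p_0$ is within a factor $1+v$ of its supremum over the cluster.

Let $\bar f(x)=Ef(x+N)$. For $x$ in cluster $j$ and $t=|x-x_j|_*$, Cauchy–Schwarz with the Gaussian likelihood ratio gives

$$|\bar f(x)-\bar f(x_j)|\le\sqrt{(e^{t^2}-1)R(x_j)}\le Cv\lambda^2 .$$

Since $|x-\bar f(x)|^2\le R(x)\le v\lambda^2$, it follows that $R(x)\ge|x-\bar f(x_j)|^2-o(v)$. Cluster $j$ therefore contributes at most $(1+o(1))(2\pi v)^{K/2}p_0(x_j)$ to the integral in (23).

By (22), the whole integral is at most

$$(1+o(1))(2\pi v)^{K/2}\Psi(r)+o(e^{-\varepsilon})=(1+o(1))e^{-\varepsilon-K/2}.$$

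Hence $\operatorname{mmse}(P)\ge(1-o(1))Kv$.

**Upper bound.** Fix a small $\eta>0$. By (22), there is a finite $(1+\eta)r$-separated set $\mathcal U$ with $\sum_{\mathcal U}p_0\ge e^{-C\eta}\Psi(r)$. Draw $U\in\mathcal U$ with probabilities proportional to $p_0$. Independently, draw $W$ from $\mathcal N(0,e^{C'\eta}vI)$ conditioned on $|W|_*\le1$. Let $X=U+W$.

Since $X$ determines $U$, we have $h(X)=H(U)+h(W)$. Therefore, for $C'$ large enough,

$$D(P\|P_0)=-\log\sum_{\mathcal U}p_0-\tfrac K2\log(2\pi e\cdot e^{C'\eta}v)+o(1)\le\varepsilon .$$

Estimate $X$ by the point of $\mathcal U$ nearest to $Y$ in $|\cdot|_*$. If $|N|_*<(1+\eta)r/2-1$, the error is $-W$. Otherwise its $|\cdot|_*$-norm is at most $1+2|N|_*$. This second event contributes at most

$$\exp\big(-(1+\eta)^2r^2(1-o(1))/8\big)=o(v)$$

to the MSE. Thus $m^\dagger\le(1+o(1))e^{C'\eta}Kv$, and letting $\eta\to0$ completes the proof. ∎

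## 5. Numerical Examples

The values attributed to (5) and (6) omit the error terms. They illustrate the formulas and are not certified finite-size bounds.

### 5.1 High dimension

Let $\sigma_N^2=1$, $s=10$ and $\varepsilon=K/2$, so that $\kappa=0.333$ and $\beta=0.567$.

| Quantity | MMSE per coordinate |
|---|---|
| Gaussian value of [1] | 0.613 |
| Formula (5), $K=10^2$ | 0.430 |
| Formula (5), $K=10^3$ | 0.370 |
| Formula (5), $K=10^4$ | 0.346 |
| Leading term $m/K$ | 0.333 |
| Lower bound of [4] | 0.144 |

The correction to the leading term decays slowly. It is still about 11% at $K=10^3$.

### 5.2 The scalar channel

Let $K=1$ and $\varepsilon=10$. The ratio of (6) to the Gaussian value of [1] is $0.999$, $0.255$ and $0.025$ at SNRs of 10, 20 and 30 dB. Once the SNR is comparable to $\varepsilon$, several well-separated narrow peaks fit under the reference density, and they outperform a single Gaussian.
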